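\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\gtil}{\widetilde{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
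\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Complexity Proof for Stochastic Weak Minty\\ Variational Inequalities with Unbounded Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider constrained stochastic variational inequalities with an $L$-Lipschitz operator, a $\rho$-weak Minty solution, and an oracle whose variance may grow quadratically. Alacaoglu and Kim proved that, for every $\rho<1/L$, an expected number $\widetilde O(\varepsilon^{-4})$ of oracle calls suffices to bring the expected residual below $\varepsilon$. Their argument combines an inexact fixed-point iteration, an inner solver, a multilevel Monte Carlo estimator and a postprocessing step. We prove this complexity bound with a simpler algorithm, whose analysis consists of expanding three squared norms and adding the results. The algorithm has one loop and draws one sample per iteration, so the proof also answers their question of whether the range $\rho<1/L$ can be reached without inner loops or large mini-batches. The number of oracle calls is deterministic, and it is $O(\varepsilon^{-4})$ when the horizon is fixed in advance.
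\end{abstract}

\section{Introduction}
Let $G\colon\mathbb{R}^m\to\mathbb{R}^m$ be an operator and let $r\colon\mathbb{R}^m\to\mathbb{R}\cup\{+\infty\}$ be proper, closed and convex. We study the variational inequality (VI) defined by this pair, in the form
\begin{equation}\label{eq:prob}
\text{find } \bz^\star \text{ with } 0\in G(\bz^\star)+\partial r(\bz^\star),
\end{equation}
when $G$ can be accessed only through unbiased samples $\gtil$. The standard example is the first-order condition of a min-max problem. There $G$ collects the partial gradients of the objective, with the sign reversed for the maximizing player, and $r$ encodes constraints and regularizers.

\paragraph{Variance assumptions.} Sampling the rows and columns of a bilinear problem produces noise that scales with the query point. On an unbounded domain, such noise has no uniform variance bound. As in \cite{AK26}, we let the variance grow with the squared distance from the initial point, a condition that goes back at least to Gladyshev \cite{Gla65}.

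\paragraph{Residual.} The quality of a point $\bx$ is measured by
\[
\res(\bx)=\dist\big(0,\,G(\bx)+\partial r(\bx)\big).
\]
The stochastic first-order oracle (sfo) complexity of a method is the number of samples it needs to return $\bz^\out$ with $\E[\res(\bz^\out)]\le\varepsilon$.

\paragraph{Role of monotonicity.} We do not assume that $G$ is monotone. Instead, one solution $\bz^\star$ is required to satisfy the weak Minty VI \cite{DDJ21,PLP22} with a parameter $\rho\ge0$:
\begin{equation}\label{eq:wmvi}\tag{wMVI}
\langle \bu,\bx-\bz^\star\rangle\ge-\rho\|\bu\|^2\qquad\text{whenever } \bu\in G(\bx)+\partial r(\bx).
\end{equation}
Solvable monotone problems satisfy this with $\rho=0$, and the class grows with $\rho$.

\subsection{Assumptions}
Our hypotheses are Assumptions 1.1 and 1.3 of \cite{AK26}. The initial point $\bz_0$ is deterministic.
\begin{assumption}\label{asp:op}
The operator $G$ is $L$-Lipschitz with $L>0$, and \eqref{eq:wmvi} holds at a solution $\bz^\star$ of \eqref{eq:prob}.
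\end{assumption}
\begin{assumption}\label{asp:var}
Each oracle call uses a fresh independent sample, and for every $\bz$,
\[
\E[\gtil(\bz)]=G(\bz),\qquad \E\|\gtil(\bz)-G(\bz)\|^2\le B^2\|\bz-\bz_0\|^2+\sigma^2 .
\]
\end{assumption}

\subsection{Contributions and Comparisons}
Alacaoglu and Kim \cite{AK26} establish the sfo complexity $\widetilde O(\varepsilon^{-4})$ with three algorithms, listed in Table~\ref{tab:comp}. Their strongest result, Theorem 3.1, needs only Assumptions \ref{asp:op} and \ref{asp:var} and $\rho<1/L$.
\begin{itemize}
\item We give a short proof of this complexity bound, with the same assumptions, the same residual and the same range of $\rho$ (Theorem~\ref{th:main}). The only results we quote are two textbook properties of the proximal operator.
\item The method behind the proof has a single loop and uses one sample per iteration. It therefore also delivers the guarantees of Theorems 2.1 and 4.1 of \cite{AK26}, and it is the ``best-of-three-worlds'' algorithm requested in the conclusion of that paper. We know of no earlier method with these properties.
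\end{itemize}
The choice of algorithm is part of the simplification. What we reprove is the complexity guarantee; we make no claim about the iterates of the three algorithms in \cite{AK26}.

\begin{table}[t]
\centering
\begin{tabular}{lllll}
\toprule
 & \textbf{Range of $\rho$} & \textbf{Complexity} & \textbf{Lipschitzness} & \textbf{Samples per iteration}\\
\midrule
\cite[Thm.~2.1]{AK26} & $\rho<1/(12L)$ & $\widetilde O(\varepsilon^{-4})$ & $G$ & growing mini-batch\\
\cite[Thm.~3.1]{AK26} & $\rho<1/L$ & $\widetilde O(\varepsilon^{-4})$, expected & $G$ & random (inner loops)\\
\cite[Thm.~4.1]{AK26} & $\rho<1/(16L)^{\,*}$ & $\widetilde O(\varepsilon^{-4})$ & $\gtil$, in mean square & 3 (two share a seed)\\
Thm.~\ref{th:main} & $\rho<1/L$ & $\widetilde O(\varepsilon^{-4})^{\,\dagger}$ & $G$ & 1\\
\bottomrule
\end{tabular}
\caption{Guarantees for constrained problems under \eqref{eq:wmvi} and Assumption~\ref{asp:var}. $^*$Limiting range as a step size parameter tends to zero. $^\dagger$With a fixed horizon, $O(\varepsilon^{-4})$.}
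\label{tab:comp}
\end{table}

\paragraph{Discussion about Table~\ref{tab:comp}.} The proof behind the second row follows Alacaoglu, Kim and Wright \cite{AKW24}, who reached $\rho<1/L$ under bounded variance. It has four parts: \emph{(i)} a rate for the stochastic forward-backward-forward (FBF) method on the strongly monotone problem that defines the resolvent; \emph{(ii)} bias, variance and cost bounds for a multilevel Monte Carlo (MLMC) estimator built on that method; \emph{(iii)} an analysis of the Krasnosel'ski\u{\i}--Mann iteration with biased errors; and \emph{(iv)} a conversion of the fixed-point residual to $\res$. Parts (ii) and (iii) are imported from \cite{AKW24}. Our proof replaces all four by a single one-iteration inequality. It also does without the anchoring and variance reduction used for the third row.

Since \cite{AK26} appeared, the complexity for \emph{monotone} problems has been improved to $\widetilde O(\varepsilon^{-2})$ \cite{Ala26,JLZ26}, and a bound of this order is reported for cohypomonotone problems in \cite{TPKO26}. A single-sample method with a last-iterate guarantee for monotone problems is given in \cite{KA26}. These results assume an inequality between all pairs of points, so they do not cover \eqref{eq:wmvi}.

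\section{Results with a Single Sample}\label{sec:main}
Given $0\le\rho<1/L$, we fix the constants
\begin{equation}\label{eq:par}
\mu=\frac{1-\rho L}{2}\in\Big(0,\frac12\Big],\qquad \eta=\frac{1-\mu}{L},\qquad \alpha=\frac{\mu^2}{5},\qquad \kappa=2+\frac{14B^2}{\mu^2L^2}.
\end{equation}
Thus $\eta$ is the midpoint of $\rho$ and $1/L$. We write $\prox_{\eta r}(\bw)=\arg\min_{\bx}\{\eta r(\bx)+\frac12\|\bx-\bw\|^2\}$.

\begin{algorithm}[h]
\caption{Single-sample normal map iteration}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $\bz_0$, constants $\eta,\alpha$ from \eqref{eq:par}, deterministic step sizes $\beta_k\in(0,1]$
\STATE $\bw_0=\bz_0-\eta\gtil(\bz_0)$
\FOR{$k=0,1,\dots,K-1$}
\STATE $\bx_k=\prox_{\eta r}(\bw_k)$ and $\bp_k=\bw_k+\eta\gtil(\bx_k)$
\STATE $\bw_{k+1}=\bw_k-\beta_k(\bp_k-\bz_k)$
\STATE $\bz_{k+1}=\bz_k-\alpha\beta_k(\bp_k-\bx_k)$
\ENDFOR
\STATE \textbf{Output:} $\bz^\out=\bx_{\hat k}$, with $\hat k$ drawn independently and uniformly from $\{0,\dots,K-1\}$
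\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic Ideas}
Let $H=\eta G\circ\prox_{\eta r}$, which is a contraction because $\eta L<1$. The two update directions of Algorithm~\ref{alg:main} are unbiased estimates of
\begin{equation}\label{eq:eu}
\be_k=\bw_k+H(\bw_k)-\bz_k\qquad\text{and}\qquad \bu_k=\bw_k+H(\bw_k)-\bx_k .
\end{equation}

The vector $\bu_k/\eta$ is the value at $\bw_k$ of Robinson's normal map \cite{Rob92}, and it belongs to $G(\bx_k)+\partial r(\bx_k)$. So it bounds the residual at $\bx_k$, and \eqref{eq:wmvi} applies to it exactly. That the normal map can be sampled without bias was exploited for composite minimization by Qiu, Jiang and Milzarek \cite{QJM23}. Here it removes the need for MLMC and for postprocessing.

The vector $\be_k$ is the error in the proximal point equation $\bx_k+\bu_k=\bz_k$. If it vanishes, then \eqref{eq:wmvi} gives $\langle\bu_k,\bz_k-\bz^\star\rangle\ge(1-\rho/\eta)\|\bu_k\|^2$, so a short step along $-\bu_k$ moves $\bz_k$ toward $\bz^\star$. The update of $\bw_k$ keeps the error small, since it is a damped step of the contraction $\bw\mapsto\bz_k-H(\bw)$.

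The choice $\rho<\eta<1/L$ comes from \cite{AKW24}, which builds on \cite{BMW21}. Stepping along an operator value at an approximate proximal point is the hybrid proximal extragradient idea of Solodov and Svaiter \cite{SS99}. Alternating one step on a proximal subproblem with a small move of its center appears, for example, in \cite{ZXSL20}. Finally, the formulas for $\bx_k$ and $\bz_{k+1}$ form the relaxed FBF step of Pethick et al.~\cite{PFL23}, with $(\bz_k-\bw_k)/\eta$ in place of their variance reduced estimator.

\subsection{Complexity Analysis}
Our main result follows. Theorem~\ref{th:full} gives the explicit constants.
\begin{theorem}\label{th:main}
Under Assumptions \ref{asp:op} and \ref{asp:var} with $\rho<1/L$, Algorithm~\ref{alg:main} with $\beta_k=\frac{1}{\sqrt{\kappa(k+4)}\,\log(k+4)}$ achieves
\[
\E[\res(\bz^\out)]\le\varepsilon\quad\text{with sfo complexity } \widetilde O(\varepsilon^{-4}).
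\]
With the constant step size $\beta_k=1/\sqrt{\kappa K}$, the sfo complexity is $O(\varepsilon^{-4})$.
\end{theorem}
\begin{remark}
A run of $K$ iterations uses exactly $K+1$ samples and $K$ proximal steps. The first schedule depends only on $L$, $\rho$ and $B$. As in \cite{AK26}, it does not use $\varepsilon$, $K$, $\sigma$ or $\|\bz_0-\bz^\star\|$. We have not optimized the dependence of the bound on $1-\rho L$.
\end{remark}

\paragraph{Proof idea.} The natural potential is $\|\bz_k-\bz^\star\|^2+\|\be_k\|^2$. Its drawback is that $\be_{k+1}$ contains $H(\bw_{k+1})$, where the new noise passes through a nonsmooth map. The noise then loses its zero mean and can contribute a term of order $\beta_k$ instead of $\beta_k^2$. We avoid this with a copy of $\bw_k$ that uses exact operator values and appears only in the analysis:
\begin{equation}\label{eq:y}
\by_0=\bz^\star-\eta G(\bz^\star),\qquad \by_{k+1}=\by_k-\beta_k\bff_k,\qquad\text{where } \bff_k=\by_k+H(\by_k)-\bz_k .
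\end{equation}
The error $\be_k$ is controlled by $\bff_k$ and $\bd_k=\bw_k-\by_k$. The new noise enters each of $\bz_{k+1}-\bz^\star$, $\bd_{k+1}$ and $\bff_{k+1}$ \emph{linearly}, so it suffices to expand their squared norms and add. Appendix~\ref{app:proofs} contains the complete proof.

Auxiliary sequences of this kind are common in stochastic approximation. Chandak \cite{Cha25} subtracts an averaged noise sequence, used earlier in \cite{BC24}, to analyze nonlinear two-time-scale iterations. A noise-free copy of the whole algorithm is used for monotone VIs in \cite{KA26} and the works cited there. Our copy is driven by the random iterates $\bz_k$. We absorb the growing variance into summable factors in the classical way \cite{Gla65}, as is also done in \cite[Theorem 2.1]{AK26}.

\section{Conclusions}
The $\widetilde O(\varepsilon^{-4})$ bound for weak Minty VIs with quadratically growing variance follows, for all $\rho<1/L$, from one potential inequality for a single-sample method. The second question raised in \cite{AK26}, whether the exponent $4$ can be lowered under \eqref{eq:wmvi}, is not addressed by our argument.

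\appendix
\section{Preliminaries}
\paragraph{Notation.} Let $\E_k$ be the expectation conditioned on all samples drawn before iteration $k$, including the one in $\bw_0$. These samples determine $\bz_k$, $\bw_k$, $\bx_k$, $\by_k$, and also $\by_{k+1}$. Set
\[
\bn_k=\eta\big(\gtil(\bx_k)-G(\bx_k)\big),\qquad s_k^2=\E_k\|\bn_k\|^2 .
\]
Since $\E_k\bn_k=0$, any vector $\ba$ determined by these samples and any constant $t$ satisfy
\begin{equation}\label{eq:pyth}
\E_k\|\ba+t\bn_k\|^2=\|\ba\|^2+t^2s_k^2 .
\end{equation}

\begin{fact}[{\cite[Propositions 12.28 and 16.44]{BC17}}]\label{fact:prox}
The map $\prox_{\eta r}$ is $1$-Lipschitz, and $\bx=\prox_{\eta r}(\bw)$ if and only if $\bw-\bx\in\eta\,\partial r(\bx)$.
\end{fact}
In particular, $H=\eta G\circ\prox_{\eta r}$ is $(1-\mu)$-Lipschitz, and the vector $\bu_k$ in \eqref{eq:eu} satisfies
\begin{equation}\label{eq:graph}
\bu_k/\eta\in G(\bx_k)+\partial r(\bx_k).
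\end{equation}

\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}
Recall $\be_k,\bu_k$ from \eqref{eq:eu}, $\by_k,\bff_k$ from \eqref{eq:y}, and $\bd_k=\bw_k-\by_k$. The potential is
\[
\Phi_k=\|\bz_k-\bz^\star\|^2+\|\bd_k\|^2+\|\bff_k\|^2+R^2,\qquad\text{where } R^2=\|\bz_0-\bz^\star\|^2+\sigma^2/L^2 .
\]

\begin{lemma}\label{lem:one}
Under Assumptions \ref{asp:op} and \ref{asp:var} with $\rho<1/L$, every iteration of Algorithm~\ref{alg:main} satisfies
\[
\E_k\Phi_{k+1}+\frac{\mu^3}{10}\beta_k\|\bu_k\|^2\le(1+\kappa\beta_k^2)\,\Phi_k .
\]
\end{lemma}
\begin{proof}
Write $\beta=\beta_k$. The updates read $\bw_{k+1}=\bw_k-\beta(\be_k+\bn_k)$ and $\bz_{k+1}=\bz_k-\alpha\beta(\bu_k+\bn_k)$. From $\be_k-\bff_k=\bd_k+H(\bw_k)-H(\by_k)$ we get
\begin{equation}\label{eq:e}
\|\be_k\|\le2\|\bd_k\|+\|\bff_k\|,\qquad\text{and hence}\qquad \|\be_k\|^2\le5\big(\|\bd_k\|^2+\|\bff_k\|^2\big).
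\end{equation}

\emph{The three squares.} We have $\bz_k-\bx_k=\bu_k-\be_k$ and $1-\rho/\eta=\mu/(1-\mu)\ge\mu$. So \eqref{eq:graph}, \eqref{eq:wmvi} and Young's inequality give
\begin{align*}
2\langle\bu_k,\bz_k-\bz^\star\rangle&=2\langle\bu_k,\bx_k-\bz^\star\rangle+2\langle\bu_k,\bu_k-\be_k\rangle\\
&\ge2\mu\|\bu_k\|^2-2\langle\bu_k,\be_k\rangle\ \ge\ \mu\|\bu_k\|^2-\|\be_k\|^2/\mu .
\end{align*}
By \eqref{eq:pyth}, it follows that
\begin{equation}\label{eq:z}
\E_k\|\bz_{k+1}-\bz^\star\|^2\le\|\bz_k-\bz^\star\|^2-\alpha\beta(\mu-\alpha\beta)\|\bu_k\|^2+\frac{\alpha\beta}{\mu}\|\be_k\|^2+\alpha^2\beta^2s_k^2 .
\end{equation}
The other two vectors evolve as
\begin{align*}
\bd_{k+1}&=\big[(1-\beta)\bd_k-\beta\big(H(\bw_k)-H(\by_k)\big)\big]-\beta\bn_k,\\
\bff_{k+1}&=\big[(1-\beta)\bff_k+H(\by_k-\beta\bff_k)-H(\by_k)\big]+\alpha\beta\bu_k+\alpha\beta\bn_k .
\end{align*}
Since $H$ is $(1-\mu)$-Lipschitz and $\beta\le1$, the brackets have norms at most $(1-\mu\beta)\|\bd_k\|$ and $(1-\mu\beta)\|\bff_k\|$. Thus \eqref{eq:pyth} yields
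\begin{align}
\E_k\|\bd_{k+1}\|^2&\le(1-\mu\beta)\|\bd_k\|^2+\beta^2s_k^2,\label{eq:d}\\
\E_k\|\bff_{k+1}\|^2&\le\Big((1-\mu\beta)\|\bff_k\|+\mu\beta\cdot\frac{\alpha}{\mu}\|\bu_k\|\Big)^2+\alpha^2\beta^2s_k^2\notag\\
&\le(1-\mu\beta)\|\bff_k\|^2+\frac{\alpha^2\beta}{\mu}\|\bu_k\|^2+\alpha^2\beta^2s_k^2,\label{eq:f}
\end{align}
where the last step is convexity of the square.

\emph{Their sum.} Add \eqref{eq:z}, \eqref{eq:d} and \eqref{eq:f}. Because $\alpha/\mu=\mu/5$, inequality \eqref{eq:e} shows that the term in $\|\be_k\|^2$ is absorbed by $-\mu\beta(\|\bd_k\|^2+\|\bff_k\|^2)$. The coefficient of $\|\bu_k\|^2$ is $-\alpha\beta(\mu-\alpha\beta-\alpha/\mu)$. As $\alpha\beta\le\mu/10$, this is at most $-\alpha\beta\mu/2=-\mu^3\beta/10$. Using also $1+2\alpha^2\le2$, we obtain
\begin{equation}\label{eq:sum}
\E_k\Phi_{k+1}+\frac{\mu^3}{10}\beta\|\bu_k\|^2\le\Phi_k+2\beta^2s_k^2 .
\end{equation}

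\emph{The variance.} Since $-G(\bz^\star)\in\partial r(\bz^\star)$, Fact~\ref{fact:prox} gives $\prox_{\eta r}(\by_0)=\bz^\star$, and so $\by_0+H(\by_0)=\bz^\star$. The Lipschitz bounds on $\prox_{\eta r}$ and $H$ then imply
\[
\mu\|\bx_k-\bz^\star\|\le\mu\|\bw_k-\by_0\|\le\|\bw_k+H(\bw_k)-\by_0-H(\by_0)\|=\|\be_k+\bz_k-\bz^\star\| .
\]
By \eqref{eq:e} and the Cauchy--Schwarz inequality,
\[
\mu\|\bx_k-\bz_0\|\le\|\bz_k-\bz^\star\|+2\|\bd_k\|+\|\bff_k\|+R\le\sqrt{7\Phi_k}.
\]
Assumption~\ref{asp:var}, with $\eta\le1/L$ and $\sigma^2/L^2\le\Phi_k$, now gives $2s_k^2\le2(B^2\|\bx_k-\bz_0\|^2+\sigma^2)/L^2\le\kappa\Phi_k$. Substituting this in \eqref{eq:sum} proves the lemma.
\end{proof}

\begin{theorem}[Explicit form of Theorem~\ref{th:main}]\label{th:full}
Under Assumptions \ref{asp:op} and \ref{asp:var} with $\rho<1/L$, run Algorithm~\ref{alg:main} with positive nonincreasing step sizes such that $\kappa\sum_{k<K}\beta_k^2\le1$. Then
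\begin{equation}\label{eq:rate}
\E[\res(\bz^\out)^2]\le\frac{800\,\big(L^2\|\bz_0-\bz^\star\|^2+\sigma^2\big)}{\mu^3K\beta_{K-1}} .
\end{equation}
Both schedules in Theorem~\ref{th:main} meet these conditions and have the complexities stated there.
\end{theorem}
\begin{proof}
At the start, $\bff_0=\bz^\star-\bz_0$ and $\bd_0=\bz_0-\bz^\star-\eta(\gtil(\bz_0)-G(\bz^\star))$. The mean of $\bd_0$ has norm at most $2\|\bz_0-\bz^\star\|$, and its variance is at most $\sigma^2/L^2$. Hence $\E\Phi_0\le7R^2$.

Let $a_k=\E\Phi_k+\frac{\mu^3}{10}\sum_{j<k}\beta_j\E\|\bu_j\|^2$. The step size condition forces $\beta_k\le1$, so Lemma~\ref{lem:one} gives $a_{k+1}\le(1+\kappa\beta_k^2)a_k$. Therefore $a_K\le\exp(1)\cdot7R^2\le20R^2$. By \eqref{eq:graph} and $\eta\ge1/(2L)$, we have $\res(\bx_k)\le2L\|\bu_k\|$. Consequently,
\[
K\beta_{K-1}\,\E[\res(\bz^\out)^2]\le4L^2\sum_{k<K}\beta_k\E\|\bu_k\|^2\le\frac{40L^2}{\mu^3}\,a_K\le\frac{800L^2R^2}{\mu^3},
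\]
which is \eqref{eq:rate}.

For the first schedule, $\kappa\sum_k\beta_k^2\le\int_3^\infty\frac{dt}{t\log^2t}=\frac1{\log3}<1$, and the right-hand side of \eqref{eq:rate} is $O(\log(K+3)/\sqrt K)$. For the second, $\kappa\sum_{k<K}\beta_k^2=1$, and the right-hand side is $O(1/\sqrt K)$. These bounds are at most $\varepsilon^2$ after $K=\widetilde O(\varepsilon^{-4})$ and $K=O(\varepsilon^{-4})$ iterations, respectively. Jensen's inequality then gives $\E[\res(\bz^\out)]\le\varepsilon$, at a cost of $K+1$ oracle calls.
\end{proof}

\end{document}
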